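# OVER-RELAXATION ACCELERATES RANDOMIZED PROJECTIONS FOR NONDEGENERATE CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic randomized projection method draws one convex set per iteration, independently of the past, and takes a relaxed projection step with a constant parameter $\alpha$. Under stochastic linear regularity with constant $\mu$, the standard analysis needs $O(1/(\alpha(2-\alpha)\mu))$ iterations to halve the error. It therefore recommends $\alpha=1$, although larger values work better in practice. We determine the true dependence on $\alpha$ for finite systems of smooth convex inequalities near a nondegenerate loss of feasibility. Up to constants independent of the distance to infeasibility, the halving time is $(2-\alpha)/\mu$ for $1\le\alpha\le2-\sqrt\mu$. The unmodified method thus reaches order $\mu^{-1/2}$, and we show that no constant $\alpha\le 2$ does better on any convex feasibility problem. Nondegeneracy holds for almost every affine perturbation of a system with superlinear growth. We also prove accelerated finite termination for these systems and a similar rate for a class of simplicial cones. For every consistent finite system of smooth strongly convex inequalities, with no regularity assumption, $O(\delta^{-1}\log(1/\delta))$ iterations give accuracy $\delta$. The speedup never occurs for affine sets, and two redundant constraints can destroy it.

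**Key words.** convex feasibility, randomized projection methods, over-relaxation, condition number, finite termination

**AMS subject classifications.** 90C25, 90C15, 65K05

## 1. Introduction.

We seek a point in a nonempty set $\mathcal X=\bigcap_{S\in\Omega}\mathcal X_S\subsetneq\mathbb R^n$, where the sets $\mathcal X_S$ are closed and convex and the index $S$ is sampled from a distribution $\mathbf P$. This is the stochastic representation of convex feasibility studied by Necoara, Richtárik, and Patrascu [13]. Write
$$d(x)=\operatorname{dist}_{\mathcal X}(x),\qquad g_S(x)=x-\Pi_{\mathcal X_S}(x),\qquad F(x)=\mathbf E\|g_S(x)\|^2 .$$
The stochastic linear regularity constant is $\mu=\inf_{x\notin\mathcal X}F(x)/d(x)^2\in[0,1]$.

**1.1. Randomized projections.** The basic method, called B-AP in [13], is
$$x^{k+1}=x^k-\alpha\,g_{S_k}(x^k),\qquad S_0,S_1,\ldots\sim\mathbf P\ \text{ independent}. \tag{1.1}$$
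For $0<\alpha<2$ it satisfies [13, Theorem 6.4]
$$\mathbf E\,d(x^k)^2\le\big(1-\alpha(2-\alpha)\mu\big)^k d(x^0)^2. \tag{1.2}$$
We measure its speed by the *halving time* $H(\alpha)$, the least $k$ such that $\mathbf E\,d(x^k)^2\le d(x^0)^2/4$ for every $x^0$.

**1.2. Over-relaxation.** The theory in [13] explains why long steps help when several projections are averaged. For one projection per iteration, however, (1.2) is best at $\alpha=1$ and becomes vacuous as $\alpha\to2$. As noted in [13, section 6.3], experience favors $\alpha\in(1,2)$. *How much can over-relaxation gain under independent sampling, and on which problems?*

For equations it gains at most a constant factor. Inequalities behave differently. A second reflection in a hyperplane undoes the first, whereas a second reflection in a half-space does nothing. We show that this lack of backtracking lets the steps of (1.1) grow steadily, as they would under momentum.

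**1.3. Thin feasible sets.** Our main setting is
$$\mathcal X=\{x: f_i(x)\le\varepsilon,\ i\in[m]\},\qquad \min_x\max_i f_i(x)=0, \tag{1.3}$$
where the $f_i$ are convex and *smooth*, meaning that their gradients are locally Lipschitz. The parameter $\varepsilon\ge0$ measures how far the system is from being infeasible. We call the system *nondegenerate* if the minimizer of $\max_if_i$ has affinely independent active gradients, positive multipliers, and quadratic growth (Assumption 4.2). If between $2$ and $n$ constraints are active there and constraints are sampled individually, then $\mu$ is of order $\varepsilon$.

**1.4. Outline.** Section 2 summarizes the results. Section 3 gives a general criterion for acceleration, which section 4 verifies for linear and smooth inequalities. Section 5 contains the main convergence theorems and section 6 the lower bounds.

**1.5. Notation.** Throughout, $\theta=2-\alpha$, $g^k=g_{S_k}(x^k)$, and $u^k=\Pi_{\mathcal X_{S_k}}(x^k)$. We write $\mathbf E_x$ for expectation when $x^0=x$, and $B(x,r)$ for a closed ball. From section 4.2 on, $c$ and $C$ denote positive constants that depend only on the $f_i$ and $\mathbf P$ and may change from line to line.

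## 2. Contributions.

**2.1. Convergence rates.** For a nondegenerate system (1.3), small $\varepsilon>0$, and $1\le\alpha<2$, we prove from every starting point that
$$\mathbf E\,d(x^k)^2\le2\exp\Big(-ck\min\Big\{2-\alpha,\ \frac{\mu}{2-\alpha}\Big\}\Big)\,d(x^0)^2,$$
with $c$ independent of $\varepsilon$ and $\alpha$ (Theorem 5.1). Constraints may be sampled individually or in blocks, with any fixed positive probabilities, provided no block contains all the active constraints. Theorem 6.1 gives matching lower bounds for $\alpha\le2-\sqrt\mu$; see Table 1.

TABLE 1. *Halving time in the setting of Theorem 5.1.*

| Relaxation | Bound from (1.2) | True order |
|---|---|---|
| $\alpha=1$ | $1/\mu$ | $1/\mu$ |
| $\alpha=2-\theta$, $\ \sqrt\mu\le\theta\le1$ | $1/(\theta\mu)$ | $\theta/\mu$ |
| $\alpha=2-\sqrt\mu$ | $\mu^{-3/2}$ | $\mu^{-1/2}$ |

In the same setting, $\alpha=2-c\sqrt\varepsilon$ produces an exactly feasible point in $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ expected iterations (Theorem 5.2).

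**2.2. Results without linear regularity.** When $\varepsilon=0$ the sets may be tangent, so that $\mu=0$. Accuracy $\delta$ can then require order $\delta^{-2}$ iterations for any fixed $\alpha<2$. With $\alpha=2-\delta$, we show that $O(\delta^{-1}\log(1/\delta))$ iterations suffice. This holds for nondegenerate systems, and for *every* consistent finite system of smooth strongly convex inequalities sampled individually, such as any intersection of finitely many ellipsoids (Theorem 5.3).

**2.3. Scope.** The rate $\sqrt\mu$ does not hold for all convex feasibility problems. It fails for affine sets (Theorem 6.1) and can fail without nondegeneracy (Example 6.2). Our constants deteriorate as the active gradients approach affine dependence, so the acceleration concerns ill-conditioning caused by one near-dependency among the constraints. We do not determine the order of $H(\alpha)$ for $\alpha>2-\sqrt\mu$.

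**2.4. Related work.** Bounds of type (1.2) go back to [16, 10, 14]. A square-root gain from over-relaxation is classical for consistently ordered linear systems [17]. Fält and Giselsson obtained it for alternating projections on two subspaces [6], and locally for two manifolds or two convex sets with an identification property [7]. These results use a deterministic order. Linear rates for cyclic relaxed projections on several sets appear in [3]. Restarted momentum applied to $F$ also gives square-root dependence on $\mu$ [12], but it is a different algorithm.

Finite termination of the reflection method is due to Motzkin and Schoenberg [11]. Goffin [8] extended it to $\alpha$ near $2$ for full-dimensional polyhedra, and Theorem 5.2 uses his idea of comparing $2-\alpha$ with the aperture of the feasible set. Other finitely convergent schemes add an extra length to each step [15, 9].

The benefit of suppressing backtracking is familiar from nonreversible Markov chains [4]. For the constraints $x_1\le\dots\le x_n$ and $\alpha=2$, method (1.1) is the oriented swap process, whose ballistic behavior is known [1]. We are not aware of an earlier square-root rate for (1.1) on a general class of convex inequalities.

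## 3. Repelling points.

In this section $(\Omega,\mathbf P)$ is arbitrary. Expanding the square gives, for any $z\in\mathbb R^n$,
$$\|x^{k+1}-z\|^2-\|x^k-z\|^2=2\alpha\langle g^k,z-u^k\rangle-\alpha\theta\|g^k\|^2. \tag{3.1}$$
Since $g^k$ is normal to $\mathcal X_{S_k}$ at $u^k$,
$$\langle g^k,z-u^k\rangle\le\|g^k\|\,\|g_{S_k}(z)\|. \tag{3.2}$$
Hence, for $0<\alpha\le2$, the distance to each point of $\mathcal X$ is nonincreasing, and
$$d(x^{k+1})^2\le d(x^k)^2-\alpha\theta\|g^k\|^2. \tag{3.3}$$
The map $x\mapsto x-\alpha g_S(x)$ is also nonexpansive [2], so
$$\|x^{k+1}-z\|\le\|x^k-z\|+2\|g_{S_k}(z)\|. \tag{3.4}$$

Bound (1.2) estimates the last term of (3.3) one step at a time. We estimate its average over a window.

**LEMMA 3.1.** *Let $1\le\alpha<2$, $\delta\ge0$, and $\omega>0$. Suppose that every $x$ with $d(x)>\delta$ admits an integer $T\in[1,\bar T]$ such that $\mathbf E_x\sum_{k<T}\|g^k\|^2\ge\omega T\,d(x)^2$. Then*
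$$\mathbf E\,d(x^k)^2\le e^{-\theta\omega(k-\bar T)}d(x^0)^2+\delta^2\qquad\forall k\ge0,\ x^0\in\mathbb R^n .$$

*Proof.* We use induction on $k$, for all $x^0$ at once. If $k\le\bar T$ or $d(x^0)\le\delta$, the claim follows from (3.3). Otherwise, take the $T$ belonging to $x^0$. By (3.3), $\mathbf E\,d(x^T)^2\le e^{-\theta\omega T}d(x^0)^2$. Now apply the claim for $k-T$ with starting point $x^T$. ∎

To show that the steps are long on average, we apply (3.1) at an *infeasible* point $z$.

**DEFINITION 3.2.** *Let $K\ge2$. A point $z\notin\mathcal X$ is $K$-repelling if there are $\rho>0$ and an orthogonal projector $V$ such that, for all $S\in\Omega$ and $y\in B(z,d(z)/K)$:*

(R1) $\|g_S(z)\|\le K\rho$ *and* $\langle g_S(y),z-\Pi_{\mathcal X_S}(y)\rangle\ge\rho\|g_S(y)\|$;

(R2) $\|Vg_S(y)\|\le (K\rho/d(z))\,\|g_S(y)\|$;

(R3) *if* $\|V(y-z)\|\le\frac12\|y-z\|$, *then* $\mathbf P\big(\|g_S(y)\|\ge(\rho+\|y-z\|)/K\big)\ge1/K$.

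*The representation is $K$-repelling if every $x$ either satisfies $F(x)\ge d(x)^2/K$ or lies within distance $\sqrt{KF(x)}$ of a $K$-repelling point.*

Condition (R1) says that $z$ violates every supporting half-space met nearby. By (R2) the steps are almost orthogonal to the range of $V$, and by (R3) displacements in such directions produce proportionally long steps.

**LEMMA 3.3.** *Let $z$ be $K$-repelling and $1\le\alpha<2$. Suppose that $K\rho\le r\le d(z)/(2K)$ and $\theta r\le\rho/2$. Then, for $T=\lceil12K^2r/\rho\rceil$ and $c_1=1/(6000K^6)$,*
$$\mathbf E_z\sum_{k<T}\|g^k\|^2\ge c_1Tr^2 .$$

*Proof.* Let $x^0=z$ and $R_k=\|x^k-z\|$, and let $\tau$ be the first $k$ with $R_k>r$. For $k<\tau$ we have $\|g^k\|\le R_k+K\rho\le2r$, so $\theta\|g^k\|\le\rho$. Then (3.1), (3.2), and (R1) give
$$\alpha\rho\|g^k\|\le R_{k+1}^2-R_k^2\le4K\rho\|g^k\|. \tag{3.5}$$
By (R2) and the left inequality, for $k<\tau$,
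$$\|V(x^k-z)\|\le\frac{\rho}{2r}\sum_{j<k}\alpha\|g^j\|\le\frac{R_k^2}{2r}\le\frac{R_k}2 .$$
Thus (R3) applies. With conditional probability at least $1/K$,
$$R_{k+1}^2\ge R_k^2+\frac{\rho(\rho+R_k)}K\ge\Big(R_k+\frac\rho{2K}\Big)^2 .$$
So before time $\tau$, $R_k$ is nondecreasing and has conditional expected increments of at least $\rho/(2K^2)$. By (3.4), $R_{\min\{k,\tau\}}\le3r$. It follows that $\mathbf E\tau\le6K^2r/\rho$, and $\tau\le T$ with probability at least $1/2$.

On this event, the right inequality in (3.5) gives $\sum_{k<T}\|g^k\|\ge r^2/(4K\rho)$. By the Cauchy–Schwarz inequality and $T\le13K^2r/\rho$,
$$\sum_{k<T}\|g^k\|^2\ge\frac{r^4}{16K^2\rho^2T}\ge\frac{Tr^2}{2704K^6}.\qquad∎$$

**THEOREM 3.4.** *Let the representation be $K$-repelling. Let $\delta\ge0$ and $\nu\in(0,1]$ be such that $F(x)\ge\nu\,d(x)^2$ whenever $d(x)\ge\delta/2$. Then, for $1\le\alpha<2$ and all $x^0$,*
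$$\mathbf E\,d(x^k)^2\le2\exp\Big(-\frac{k\min\{\theta,\nu/\theta\}}{10^6K^9}\Big)d(x^0)^2+\delta^2 .$$
*In particular, if $\mu>0$ one may take $\delta=0$ and $\nu=\mu$.*

*Proof.* Fix $x$ with $d=d(x)>\delta$, and put
$$s=\min\{1,\sqrt\nu/\theta\},\qquad r=\frac{sd}{4K},\qquad\eta=\frac{c_1}{4K}.$$
We find $T\le7K^2/\theta$ with $\mathbf E_x\sum_{k<T}\|g^k\|^2\ge\eta Tr^2$. If $F(x)\ge\eta r^2$, take $T=1$.

Otherwise $F(x)<d^2/K$, so there is a $K$-repelling $z$ with $\|x-z\|^2\le c_1r^2/4$. We check the hypotheses of Lemma 3.3. First, $d(z)\ge d/2$, so $r\le d(z)/(2K)$. Second, $K\rho\ge\sqrt{F(z)}\ge\sqrt\nu\,d/2$, so $\theta r\le\rho/2$. Third, $\sqrt F$ is 1-Lipschitz, so (R3) at $y=z$ gives
$$\rho K^{-3/2}\le\sqrt{F(z)}\le\sqrt{F(x)}+\|x-z\|\le\sqrt{c_1}\,r,$$
and hence $K\rho\le r$.

Take $T$ from the lemma; it is at most $13K^2r/\rho\le7K^2/\theta$. Run the method from $x$ and from $z$ with the same samples. By nonexpansiveness, the two values of $\|g^k\|$ differ by at most $\|x-z\|$. Therefore
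$$\mathbf E_x\sum_{k<T}\|g^k\|^2\ge\tfrac12c_1Tr^2-T\|x-z\|^2\ge\eta Tr^2 .$$

Apply Lemma 3.1 with $\omega=\eta s^2/(16K^2)$ and $\bar T=7K^2/\theta$. The result follows from $\theta s^2=\min\{\theta,\nu/\theta\}$ and $\theta\omega\bar T\le\log2$. ∎

## 4. Examples of repelling representations.

We use one observation twice. Suppose that $\mathcal X=\{\varphi\le\varepsilon\}$ with $\varphi$ convex, that $x\notin\mathcal X$, and that $\varphi(x)\ge\varphi(z)+s\|x-z\|$ for some $s>0$. Then
$$\frac{\varphi(x)-\varepsilon}s\ \ge\ \begin{cases}d(x)&\text{if }z\in\mathcal X,\\ \|x-z\|&\text{if }z\notin\mathcal X.\end{cases} \tag{4.1}$$
The second case is immediate. In the first, $x+t(z-x)$ is feasible for $t=(\varphi(x)-\varepsilon)/(\varphi(x)-\varphi(z))$.

**4.1. Linear inequalities.** Let $a_1,\dots,a_m$, $m\ge2$, be linearly independent unit vectors, and sample each $\mathcal X_i=\{x:\langle a_i,x\rangle\le b_i\}$ with probability at least $p>0$. Let $h$ be the point of the affine hull of the $a_i$ nearest to the origin, and put $\gamma=\|h\|$.

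**THEOREM 4.1.** *Suppose that $h$ lies in the simplex $\operatorname{conv}\{a_i\}$, at distance at least $\sigma>0$ from its relative boundary. Then $p\gamma^2\le\mu\le\gamma^2$, and the representation is $K$-repelling with $K$ depending only on $\sigma$ and $p$. Consequently $H(2-\sqrt\mu)\le C(\sigma,p)/\sqrt\mu$.*

*Proof.* Translate so that $b=0$, and put $\varphi(y)=\max_i\langle a_i,y\rangle$. With probability at least $p$ we have $\|g_S(y)\|\ge\varphi(y)$. Let $V$ project onto the orthogonal complement of the vectors $a_i-h$. Then $Va_i=h$, $\langle a_i,h\rangle=\gamma^2$, and
$$\varphi(y)\ge\langle h,y\rangle+\sigma\|y-Vy\|. \tag{4.2}$$
For $y\notin\mathcal X$, the point $y-\varphi(y)h/\gamma^2$ is feasible. Hence $d(y)\le\varphi(y)/\gamma$ and $\mu\ge p\gamma^2$. Since $h$ is normal to $\mathcal X$ at $0$, we have $d(h)=\gamma$ and $F(h)=\gamma^4$, so $\mu\le\gamma^2$.

Given $x\notin\mathcal X$, let $z=Vx$. All the numbers $\langle a_i,z\rangle$ equal $\rho:=\langle h,x\rangle$. By (4.2), we may apply (4.1) with $s=\sigma$. Since $\varphi(x)^2\le F(x)/p$, it remains to show that $z$ is repelling when $\rho>0$.

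We have $\|g_S(z)\|=\rho$, and the second part of (R1) holds with equality. Condition (R2) follows from $\|Va_i\|=\gamma\le\rho/d(z)$. For $y$ as in (R3), we have $\gamma\|y-z\|\le\rho/2$, so (4.2) gives $\varphi(y)\ge\rho/2+\sigma\|y-z\|/2$. This proves (R3). The last claim is Theorem 3.4. ∎

**4.2. Smooth convex inequalities.** Consider (1.3) and write $\varphi=\max_if_i$. Let $\Omega$ be a family of subsets covering $[m]$, each sampled with probability at least $p>0$, and let $\mathcal X_S=\{x:f_i(x)\le\varepsilon,\ i\in S\}$.

*Assumption* 4.2 (nondegeneracy). The $f_i$ are convex and smooth, and $\varphi$ attains its minimum $0$ at $\bar x$. With $I=\{i:f_i(\bar x)=0\}$ and $a_i=\nabla f_i(\bar x)$:

(i) the vectors $a_i$, $i\in I$, are affinely independent;

(ii) $\sum_{i\in I}\psi_ia_i=0$ for some weights $\psi_i>0$;

(iii) $\varphi(x)\ge q\|x-\bar x\|^2$ near $\bar x$, for some $q>0$.

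If some $S\in\Omega$ contains $I$, then $\mathcal X_S=\mathcal X$ for small $\varepsilon$, and $\mu\ge p$. We exclude this trivial case.

**THEOREM 4.3.** *Let Assumption 4.2 hold, and suppose that no $S\in\Omega$ contains $I$. There are $K$ and $\varepsilon_0>0$ such that the representation is $K$-repelling for all $\varepsilon\in[0,\varepsilon_0]$. For these $\varepsilon$ we have $\mu\ge c\varepsilon$, and also $\mu\le C\varepsilon$ if $|I|\le n$.*

*Proof.* Take $\bar x=0$. Let $W=\operatorname{span}\{a_i:i\in I\}$ and let $V$ project onto $W^\perp$. By (i) and (ii), the origin lies in the simplex $\operatorname{conv}\{a_i:i\in I\}$ at a distance $\sigma>0$ from its relative boundary. Thus $\max_{i\in I}\langle a_i,w\rangle\ge\sigma\|w-Vw\|$ for all $w$. Moreover, every convex combination of a proper subset of these $a_i$ has norm at least $\sigma$.

Choose $G,M\ge1$ so that on $B(0,1)$ all gradients are bounded by $G$ and $M$-Lipschitz. Choose $U=B(0,r_0)\subseteq B(0,1)$ so small that, on $U$,
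$$\|\nabla f_i-a_i\|\le\sigma/4\ \ (i\in I),\qquad f_j<0\ \ (j\notin I),\qquad q\|x\|^2\le\varphi(x)\le\frac{\sigma^2}{16M}.$$
Let $r_1=r_0/(2+6G/\sigma)$ and $\varepsilon_0=qr_1^2/4$. By convexity, $\mathcal X\subseteq B(0,\sqrt{\varepsilon/q})$.

*Step 1: residuals.* Let $y\in U$ and $u=\Pi_{\mathcal X_S}(y)$. Then $\|u\|\le\|y\|$, because $0\in\mathcal X_S$. The constraints of $\mathcal X_S$ active at $u$ form a proper subset of $I$, so all convex combinations of their gradients have norm at least $\sigma/2$. The KKT conditions therefore give $\lambda_i\ge0$, supported on those constraints, with
$$g_S(y)=\sum_i\lambda_i\nabla f_i(u),\qquad\frac\sigma2\sum_i\lambda_i\le\|g_S(y)\|\le G\sum_i\lambda_i. \tag{4.3}$$
By convexity, $\|g_S(y)\|^2\le\sum_i\lambda_i(f_i(y)-\varepsilon)$. Also, $f_i(y)-\varepsilon\le G\|g_S(y)\|$ for $i\in S$. Hence, for $y\in U\setminus\mathcal X$,
$$\|g_S(y)\|\le\frac{2(\varphi(y)-\varepsilon)}\sigma,\qquad\mathbf P\Big(\|g_S(y)\|\ge\frac{\varphi(y)-\varepsilon}G\Big)\ge p. \tag{4.4}$$
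For such $y$, the point $\varepsilon y/\varphi(y)$ is feasible, so
$$\varphi(y)-\varepsilon\ge d(y)\frac{\varphi(y)}{\|y\|}\ge d(y)\max\{q\|y\|,\sqrt{q\varepsilon}\}. \tag{4.5}$$
On the sphere $\|y\|=r_1$, (4.4) gives $F(y)\ge c$. Since $\|g_S(ty)\|\ge t\|g_S(y)\|$ for $t\ge1$,
$$F(y)\ge c\|y\|^2\ge c\,d(y)^2\qquad\text{whenever }\|y\|\ge r_1. \tag{4.6}$$

Inequalities (4.4)–(4.6) prove $\mu\ge c\varepsilon$. If $|I|\le n$, there is a unit vector $w\perp W$. Then $\varphi(tw)\le Mt^2/2$, so
$$F(tw)\le Ct^4\qquad(0<t\le r_0). \tag{4.7}$$
Taking $t=2\sqrt{\varepsilon/q}$, or $t\to0$ if $\varepsilon=0$, gives $\mu\le C\varepsilon$.

*Step 2: a point with equal constraint values.* By (4.6), we need only consider $x\notin\mathcal X$ with $\|x\|\le r_1$. For $y,z\in U$, convexity gives
$$\varphi(y)\ge\min_{i\in I}f_i(z)+\sigma\|(y-z)-V(y-z)\|-\frac\sigma4\|y-z\|. \tag{4.8}$$
Let $z$ minimize $\varphi$ over $(x+W)\cap U$. Applying (4.8) to the pair $(z,x)$ yields
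$$\tfrac34\sigma\|z-x\|\le\varphi(x)-\min_{i\in I}f_i(x)\le2G\|x\|,$$
so $\|z\|\le r_0/2$. By optimality, some convex combination of the gradients of the functions that are maximal at $z$ is orthogonal to $W$. The same combination of the $a_i$ has norm at most $\sigma/4$, so it involves every index in $I$. Hence $f_i(z)=\varphi(z)$ for all $i\in I$, and (4.8) implies
$$\varphi(y)\ge\varphi(z)+\frac\sigma2\|y-z\|\qquad\text{if }y\in U,\ \|V(y-z)\|\le\tfrac12\|y-z\|. \tag{4.9}$$
In particular, (4.9) holds for $y=x$. By (4.1) and (4.4), either $d(x)^2\le CF(x)$, or $z\notin\mathcal X$ and $\|x-z\|^2\le CF(x)$.

*Step 3: in the second case, $z$ is repelling.* Put $e=\varphi(z)-\varepsilon$ and $\rho=e/(2G)$. By (4.5),
$$e\ge q\|z\|\,d(z)\ge q\,d(z)^2 .$$
The first part of (R1) follows from (4.4). Let $y\in B(z,d(z)/K)\subseteq U$ and $u=\Pi_{\mathcal X_S}(y)$. Then $\|u-z\|\le\|y-z\|+2e/\sigma$. For $K^2\ge4M/q$ this gives
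$$M\|u-z\|^2\le\frac{2M\,d(z)^2}{K^2}+\frac{8Me^2}{\sigma^2}\le e .$$
By (4.3) and smoothness,
$$\langle g_S(y),z-u\rangle\ge\sum_i\lambda_i\Big(f_i(z)-f_i(u)-\frac M2\|z-u\|^2\Big)\ge\frac e2\sum_i\lambda_i\ge\rho\|g_S(y)\| .$$
This proves (R1). For $i\in I$ we have $Va_i=0$, so
$$\|V\nabla f_i(u)\|\le M\|u\|\le2M\|z\|\le\frac{2Me}{q\,d(z)}.$$
With (4.3), this proves (R2) for large $K$. Finally, (R3) follows from (4.9) and (4.4). None of the requirements on $K$ depends on $\varepsilon$. ∎

**4.3. Nondegeneracy is generic.** We use Alexandrov's theorem: a finite convex function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point [5].

**THEOREM 4.4.** *Let $h_1,\dots,h_m$ be smooth and convex, with $\max_ih_i(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Define*
$$v(b,w)=\min_x\max_i\{h_i(x)-b_i-\langle w,x\rangle\}.$$
*For almost every $(b,w)\in\mathbb R^m\times\mathbb R^n$, the functions $f_i=h_i-b_i-\langle w,\cdot\rangle-v(b,w)$ satisfy Assumption 4.2.*

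*Proof.* The exceptional sets below are Borel, so Fubini's theorem applies to them.

Fix $b$ and let $\Phi=\max_i(h_i-b_i)$. Its conjugate $\Phi^*$ is finite. For almost every $w$, there are $\bar x$ and $A>0$ such that, for small $\xi$,
$$\Phi^*(w+\xi)\le\Phi^*(w)+\langle\bar x,\xi\rangle+A\|\xi\|^2 .$$
Then $\bar x=\nabla\Phi^*(w)$ minimizes $\varphi$. Fenchel's inequality with $\xi=(x-\bar x)/(2A)$ gives $\varphi(x)\ge\|x-\bar x\|^2/(4A)$ near $\bar x$. This is (iii), and it makes the minimizer unique.

Call $\psi$ a multiplier if it is a probability vector supported on $I$ with $\sum_i\psi_ia_i=0$. Multipliers exist, and each satisfies
$$v(b',w)\ge v(b,w)-\langle\psi,b'-b\rangle\qquad\forall b'.$$
The convex function $v(\cdot,w)$ is differentiable almost everywhere, so the multiplier is almost everywhere unique.

Suppose that $i\in I$ and $\psi_i=0$. If $b_i$ is increased, the last inequality shows that $\bar x$ remains a minimizer, while $i$ becomes inactive. Each line parallel to the $b_i$-axis thus has at most one point where (iii) holds and $i$ is active with zero weight. This proves (ii) almost everywhere.

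An affine dependency among the $a_i$ could be used to perturb a positive multiplier, contradicting uniqueness. This proves (i). ∎

## 5. Convergence analysis.

**5.1. The accelerated rate.** We can now state the main result.

**THEOREM 5.1.** *Let Assumption 4.2 hold, and suppose that no $S\in\Omega$ contains $I$. There are $c,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, $1\le\alpha<2$, and $x^0\in\mathbb R^n$,*
$$\mathbf E\,d(x^k)^2\le2\exp\big(-ck\min\{\theta,\mu/\theta\}\big)\,d(x^0)^2 .$$
*In particular, $H(\alpha)\le C(2-\alpha)/\mu$ for $1\le\alpha\le2-\sqrt\mu$.*

*Proof.* Combine Theorems 3.4 and 4.3. ∎

**5.2. Finite termination.**

**THEOREM 5.2.** *Under the hypotheses of Theorem 5.1, there is $c_2>0$ with the following property. If $\varepsilon>0$ is small enough and $0<\theta\le c_2\sqrt\varepsilon$, then the first time $\tau$ with $x^\tau\in\mathcal X$ satisfies*
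$$\mathbf E\tau\le\frac C\theta\log\frac{2+d(x^0)}\varepsilon .$$

*Proof.* We keep the notation of Theorem 4.3. For $j\ge k$ we have $\|x^j-x^k\|\le2d(x^k)$. Hence the iterates converge almost surely to some $x^\infty\in\mathcal X$. The distances $R_k=\|x^k-x^\infty\|$ are nonincreasing and satisfy $d(x^k)\le R_k\le2d(x^k)$.

Let $s_i=\varepsilon-f_i(x^\infty)$. We claim that, for small $c_2\le1$,
$$0<R_k\le c_2\sqrt\varepsilon\quad\Longrightarrow\quad c_2\sqrt\varepsilon\,R_k\le s_i\le GR_k\ \text{ for some }i\in I. \tag{5.1}$$

Fix such a $k$. All later iterates lie in $U$. Since $B(0,\varepsilon/G)\subseteq\mathcal X$, we have $\langle g^j,u^j\rangle\ge\varepsilon\|g^j\|/G$. Summing (3.1) with $z=0$ gives
$$\frac{2\varepsilon}G\sum_{j\ge k}\|g^j\|\le\|x^k\|^2-\|x^\infty\|^2\le C\sqrt\varepsilon\,R_k .$$

For $j\ge k$, both $\|g^j\|$ and $\|u^j-x^\infty\|$ are at most $R_k$. Any index with $\lambda_i>0$ in the expansion (4.3) of $g^j$ therefore has $s_i=f_i(u^j)-f_i(x^\infty)\le GR_k$. Such indices exist because $R_k>0$. Let $s^*$ be the largest of their slacks. Smoothness gives
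$$\langle g^j,u^j-x^\infty\rangle\le C(s^*+R_k^2)\|g^j\|.$$
Summing (3.1) with $z=x^\infty$, we obtain
$$R_k^2\le C(\theta R_k+R_k^2+s^*)\sum_{j\ge k}\|g^j\|\le C'(\theta R_k+R_k^2+s^*)\frac{R_k}{\sqrt\varepsilon},$$
where $C'\ge1$ is independent of $c_2$. The choice $c_2=1/(3C')$ proves (5.1).

Let $\tau_0$ be the first time with $d(x^k)\le c_2\sqrt\varepsilon/2$. Let $\tau_{l+1}$ be the first time with $d(x^k)\le c_2\sqrt\varepsilon\,d(x^{\tau_l})/(4G)$. If $d(x^{\tau_m})>0$, then (5.1) at the times $\tau_0,\dots,\tau_m$ yields $m+1$ strictly decreasing values among the $s_i$. This is impossible, so $\tau\le\tau_m$.

Since $\mu\ge c\varepsilon\ge c\theta^2$, Theorem 5.1 gives the rate $c\theta$. The probability that $d$ has not shrunk by a factor $\beta\in(0,1]$ after $k$ steps is at most $2\beta^{-2}e^{-c\theta k}$. The expected time for this reduction is therefore at most $C\theta^{-1}\log(2/\beta)$. Summing over the $m+1$ stages completes the proof. ∎

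**5.3. Convergence without linear regularity.**

**THEOREM 5.3.** *Let $\mathcal X=\{x:f_i(x)\le0,\ i\in[m]\}\ne\emptyset$. Suppose that either*

(a) *Assumption 4.2 holds and no $S\in\Omega$ contains $I$; or*

(b) *the $f_i$ are smooth and strongly convex, and are sampled individually with positive probabilities.*

*Then, for every $\delta\in(0,1]$ and every $x^0$, the choice $\alpha=2-\delta$ gives*
$$\mathbf E\,d(x^k)^2\le Ce^{-c\delta k}d(x^0)^2+\delta^2 .$$

*Proof.* In case (a), (4.4)–(4.6) give $F(x)\ge c\delta^2d(x)^2$ whenever $d(x)\ge\delta/2$. Apply Theorems 3.4 and 4.3 with $\nu=c\delta^2$. We turn to case (b).

*Step 1: reduction.* If $\mathcal X$ has more than one point, it is bounded and has interior. After a translation, $B(0,s)\subseteq\mathcal X\subseteq B(0,R)$ with $s>0$. For $e=\max_i\|g_i(x)\|$, the point $sx/(s+e)$ is feasible, so $d(x)\le Re/s$. Thus $\mu>0$, and (1.2) suffices.

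Now let $\mathcal X=\{0\}$, $I=\{i:f_i(0)=0\}$, and $a_i=\nabla f_i(0)$. If $a_i=0$ for some $i\in I$, then $\mathcal X_i=\{0\}$ and again $\mu>0$. Otherwise, rescale so that $\|a_i\|=1$ and put $\ell_i=\langle a_i,\cdot\rangle$. Since $\mathcal X$ has no interior, $\max_{i\in I}\ell_i\ge0$ everywhere.

Choose a ball $U$ about $0$ on which the constraints outside $I$ are slack and, for $i\in I$,
$$\ell_i(y)+q\|y\|^2\le f_i(y)\le\ell_i(y)+M\|y\|^2,\qquad\tfrac12\le\|\nabla f_i(y)\|\le2 .$$
Here $q>0$, and $M$ is also a Lipschitz constant for the gradients. Iterates started in $U$ remain there. As in (4.4), $\|g_i(y)\|$ is within a factor $2$ of $\max\{f_i(y),0\}$. Hence
$$\mathbf E\|g_S(y)\|\ge c\Big(\max_{i\in I}\ell_i(y)+\|y\|^2\Big)\qquad(y\in U). \tag{5.2}$$
Outside $U$ we have $F\ge c\,d^2$, as in (4.6).

*Step 2: a claim about nearby constraints.* There are $c_0>0$ and, for $0\le j\le m$, constants $\kappa_j,A_j>0$ with the following property. Suppose that
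$$y\in U,\qquad0<r\le c_0\|y\|,\qquad\theta r\le c_0\|y\|^2,$$
and that $J=\{i\in I:\ell_i(y)>-r\}$ has at most $j$ elements. Then some integer $T$ satisfies
$$1\le T\le A_j\Big(1+\frac r{\|y\|^2}\Big),\qquad\mathbf E_y\sum_{k<T}\|g^k\|\ge\kappa_jTr. \tag{5.3}$$

This claim implies the theorem. For $y\in U$ with $\|y\|>\delta=\theta$, take $j=m$ and $r=c_0\|y\|$. Then $T\le C/\delta$, and the Cauchy–Schwarz inequality gives $\mathbf E_y\sum_{k<T}\|g^k\|^2\ge cT\,d(y)^2$. Outside $U$, take $T=1$. Lemma 3.1 now applies.

*Step 3: proof of the claim.* We use induction on $j$. The case $j=0$ is vacuous, since $J\ne\emptyset$. Put $\rho=\|y\|^2$, and let $\eta>0$ be a small constant that may depend on $j$.

If $\rho\ge\eta r$ or $\max_{i\in I}\ell_i(y)\ge\eta r$, then $T=1$ works by (5.2). If $\ell_i(y)\le-\eta r$ for some $i\in J$, apply the induction hypothesis with radius $\eta r$. We may therefore assume that $\rho<\eta r$ and $|\ell_i(y)|<\eta r$ for all $i\in J$.

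Let $V$ project onto $\bigcap_{i\in J}\ker\ell_i$. There is $\sigma\in(0,1]$, the same for all $J$, such that $\max_{i\in J}|\ell_i(w)|\ge\sigma\|w-Vw\|$ for all $w$. Set $z=Vy$, $x^0=y$, and $R_k=\|x^k-z\|$, so that $R_0\le\eta r/\sigma$.

For small $\eta$, the constraints outside $J$ are slack on $U\cap B(z,r/4)\cap B(0,\|y\|)$, and those in $I\setminus J$ have $\ell_i\le-r/2$ there. For $i\in J$ we have $q\rho/4\le f_i(z)\le M\rho$. In particular, (3.4) gives $R_{k+1}\le R_k+C\rho$ for all $k$.

As long as the iterates stay in $B(z,r/4)$, both $\|g^k\|$ and $\|u^k-z\|$ are at most $r$. Recall that $r^2\le c_0^2\rho$ and $\theta r\le c_0\rho$. For small $c_0$, smoothness gives $\langle g^k,z-u^k\rangle\ge q\rho\|g^k\|/16$, and (3.1)–(3.2) yield
$$c\rho\|g^k\|\le R_{k+1}^2-R_k^2\le C\rho\|g^k\|. \tag{5.4}$$
Also, $\|Vg^k\|\le2M\|y\|\,\|g^k\|$. Summing and using (5.4), we get
$$\|V(x^k-z)\|\le CR_k^2/\|y\|\le R_k/2,$$
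again for small $c_0$. These restrictions on $c_0$ do not depend on $j$. It follows that $|\ell_i(x^k)|\ge\sigma R_k/2$ for some $i\in J$.

From such an iterate $x^k$, there is a window of length $T'\le C(1+R_k/\rho)$ over which the expected sum of the norms $\|g^l\|$ is at least $cT'(R_k+\rho)$. If $R_k\le\rho$ or $\ell_i(x^k)\ge\sigma R_k/2$, take $T'=1$ and use (5.2). Otherwise, apply the induction hypothesis at $x^k$ with radius $\sigma R_k/2\le r/8$. Its conditions hold because $\|x^k\|\ge\|y\|/2$ and only indices in $J\setminus\{i\}$ can be counted.

During this window, the distance to $z$ stays below $C_*(R_k+\rho)$, for a constant $C_*\ge1$ independent of $\eta$. Put $r_*=r/(8C_*)$ and take $\eta$ so small that $R_0,\rho\le r_*/2$. If $R_k\le r_*$, the whole window then stays in $B(z,r/4)$. By (5.4), the distance to $z$ increases over the window by at least $c\rho T'$ in conditional expectation.

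Concatenate these windows until the first endpoint $\tau$ with $R_\tau>r_*$. Since the distance stays at most $r/4$, we have $\mathbf E\tau\le Cr/\rho$. So for a suitable $T=\lceil Cr/\rho\rceil$, the event $\tau\le T$ has probability at least $1/2$. On this event, (5.4) gives
$$\sum_{k<T}\|g^k\|\ge\frac{r_*^2-R_0^2}{C\rho}\ge cTr .$$
This proves (5.3). ∎

## 6. Lower bounds and the role of the representation.

**THEOREM 6.1.** *For every stochastic representation with $\mu>0$ and every $\alpha\in(0,2]$,*
$$H(\alpha)\ge\max\Big\{\frac{2-\alpha}{4\alpha\mu},\ \frac1{4\sqrt\mu}\Big\}.$$
*If all the sets $\mathcal X_S$ are affine, then $H(\alpha)\ge1/(4\mu)$.*

*Proof.* Take $z=x^0$. For $\theta>0$, (3.1) and (3.2) show that one step increases $\|x^k-z\|^2$ by at most $\alpha\|g_{S_k}(z)\|^2/\theta$. Together with (3.4) and Minkowski's inequality, this gives
$$\mathbf E\|x^k-x^0\|^2\le\min\{\alpha k/\theta,\ 4k^2\}\,F(x^0), \tag{6.1}$$
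where the first term is omitted if $\theta=0$. At $k=H(\alpha)$, the left side is at least $d(x^0)^2/4$. Taking the infimum of $F/d^2$ proves the first claim.

For affine sets, translate so that $0\in\mathcal X$. Then $\mathbf E\,g_S(x)=Ax$, where $A$ is positive semidefinite with kernel $\mathcal X$ and smallest positive eigenvalue $\mu$. If $x^0$ is a corresponding eigenvector, then $\mathbf Ex^k=(1-\alpha\mu)^kx^0$. By Jensen's inequality, halving requires $|1-\alpha\mu|^k\le1/2$, and hence $k\ge1/(4\mu)$. ∎

This completes Table 1. Inequality (6.1) also gives the comparison stated in section 2.2. In case (a) of Theorem 5.3 with $|I|\le n$, start from $x^0=4\delta w$, with $w$ as in (4.7) and $\delta$ small. Reaching $\mathbf E\,d(x^k)^2\le2\delta^2$ then takes at least $c(2-\alpha)\delta^{-2}$ iterations.

Finally, two representations of the same set with comparable $\mu$ can respond very differently to over-relaxation.

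*Example* 6.2 (redundant constraints destroy the speedup). In $\mathbb R^2$, let $f_1=x_2+x_1^2$ and $f_2=-x_2+x_1^2$, so that $\mathcal X=\{x:|x_2|+x_1^2\le\varepsilon\}$. Sample the two constraints uniformly. Assumption 4.2 holds, $\mu$ is of order $\varepsilon$, and $H(2-\sqrt\mu)=O(\varepsilon^{-1/2})$.

Now add the redundant constraints $x_2\le\varepsilon$ and $-x_2\le\varepsilon$, and sample all four uniformly. Let $x^0=z=(\sqrt{2\varepsilon},0)$. Then $d(z)=(\sqrt2-1)\sqrt\varepsilon$ and $F(z)\le\varepsilon^2$. The new $F$ is at least half the old one, so $\mu$ is still of order $\varepsilon$.

Every iterate $x$ satisfies $\|x\|^2\le2\varepsilon$, and therefore
$$\|g_1(x)\|+\|g_2(x)\|\le|x_2|+2\varepsilon,\qquad\|g_3(x)\|+\|g_4(x)\|\ge|x_2|-\varepsilon .$$
The inner product in (3.1) is at most $\varepsilon\|g^k\|$ for the first two constraints and equals $-\varepsilon\|g^k\|$ for the last two. Hence $\mathbf E\|x^k-z\|^2\le3k\varepsilon^2$, and
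$$H(\alpha)\ge\frac{d(z)^2}{12\varepsilon^2}\ge\frac1{70\varepsilon}\qquad\text{for every }\alpha\in(0,2].$$
The enlarged system violates only part (i) of Assumption 4.2, so that condition cannot be dropped from Theorem 5.1.
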